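# Attaining the r-th Bayes Error from the Label Distributions of an Annotator Population

Claude

*Autonomous unpublished manuscript*

## Abstract

When the most probable label cannot be learned, a classifier trained on label distributions may still do as well as the second most probable one. We determine when this is possible, and at what cost, for every rank $r$. In our model there are finitely many labels, and a label distribution is the vote share of an arbitrary population of annotators whose rules lie in a class $\mathcal H$. We define an integer $N_r(\mathcal H)$, the $r$-forest dimension, and prove that the $r$-th Bayes error is attainable, uniformly over marginals and populations, if and only if $N_r(\mathcal H)$ is finite. If $N_r(\mathcal H)\le N$ and each example has $k$ annotators, then for fixed $r$ and a fixed number of labels,

$$\tilde O\left(\frac{N}{\varepsilon^{r+1}}+\frac{N}{k\,\varepsilon^{r+3}}\right)$$

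examples give expected excess error $\varepsilon$. Up to logarithmic factors, this is optimal in the worst case over classes whenever $N\ge 2\log_2(1/\varepsilon)$. The results are statistical: the learner is randomized and is not claimed to be efficient.

## 1. Introduction

Label distribution learning (LDL) attaches to each instance a distribution over labels (Geng, 2016), often obtained by counting annotators' votes. The usual benchmark for a classifier built from such data is the Bayes error $L_1^*$, the error of predicting the most probable label. Wang & Geng (2021) added a second benchmark, the error $L_2^*$ of predicting the runner-up. They bounded the error of a norm-bounded linear model by the smaller of two expressions, one starting from $L_1^*$ and the other from $L_2^*$.

Their bound suggests that classification can degrade gracefully, one rank at a time. It is a sufficient condition for one model, and it leaves the basic questions open. Which problems allow $L_2^*$ to be reached when $L_1^*$ cannot be? How many examples does this take? Are label distributions needed, or would single labels do?

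We answer these questions for the whole sequence $L_1^*\le L_2^*\le\cdots$, when there are $m<\infty$ labels and the label distributions are vote shares of annotators from a known class $\mathcal H$. The class itself need not be learnable. Our contributions are as follows.

1. **A characterization.** $L_r^*$ is attainable if and only if the $r$-forest dimension of $\mathcal H$ is finite (Corollary 1). The condition is the same for single labels and for exact label distributions. The hierarchy is strict and differs from that of list learning.
2. **The optimal exponents.** For fixed $r$ and $m$, the worst-case sample complexity over classes of dimension at most $N$, where $N\ge2\log_2(1/\varepsilon)$, is $\tilde\Theta(N/\varepsilon^{r+1})$ from label distributions and $\tilde\Theta(N/\varepsilon^{r+3})$ from single labels (Theorems 3 and 4). In particular, the second Bayes error has cubic cost in $1/\varepsilon$ even with exact label distributions.
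3. **A structure theorem.** On any sample, at most $r-1$ label merges per instance make $\mathcal H$ approximable, within $\beta$, by a class of effective dimension $\tilde O(N/\beta^{r-1})$, for fixed $r$ and $m$ (Theorem 2). This is the main technical step.

Section 2 reviews related work, Section 3 gives the definitions, and Section 4 states the results. The proofs are in Sections A–D.

## 2. Related Work

**Classification with label distributions.** Wang & Geng (2019) related the excess over $L_1^*$ to the $\ell_1$ error of a learned label distribution. The benchmark $L_2^*$ is taken from Wang & Geng (2021), the closest earlier work. Their hypothesis space differs from ours, and they give upper bounds. Cheng et al. (2022) studied the value of several labels per example in parametric models.

**Multiclass learnability.** Learning a single rule is governed by the Natarajan dimension for finitely many labels (Natarajan, 1989) and by the DS dimension in general (Brukhim et al., 2022; Pabbaraju, 2026). Weaker goals include list prediction (Charikar & Pabbaraju, 2023), partial guarantees for unlearnable classes (Bressan et al., 2025), and prediction with several correct answers (Hanneke et al., 2026). Our target is a mixture of rules, and our benchmark is an order statistic of that mixture. The case $r=1$ of our results follows from standard theory for convex hulls (Koltchinskii & Panchenko, 2002). The new content is $r\ge2$, where uniform convergence over $\mathcal H$ can fail.

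**Techniques.** Lemma 2 maximizes an expected logarithm, as in the theory of graph entropy (Csiszár et al., 1990). Lemma 3 uses an entropy argument familiar from parallel repetition (Raz, 1998). Lemma 5 adapts the counting argument of Alon et al. (1997). We also use packing and chaining (Dudley, 1978), a minimum-distance estimator (Yatracos, 1985), and leave-one-out prediction (Haussler et al., 1994).

## 3. Preliminaries

### 3.1. Notations

Let $\mathcal X$ be the instance space, taken countable to avoid measurability questions. Let $\mathcal Y$ be a set of $m\ge2$ labels, and fix $1\le r<m$. We write $\log$ for $\log_2$ and $[t]$ for $\{1,\dots,t\}$. The letter $C$ denotes absolute constants.

An instance $x\sim P$ has a label distribution $d_x=(d_x^y)_{y\in\mathcal Y}$, from which its test label is drawn. A possibly randomized classifier $g$ has error $R(g)=1-\mathbb E[d_x^{g(x)}]$. Let $d_x^{(1)}\ge\dots\ge d_x^{(m)}$ be the sorted entries of $d_x$. The **$r$-th Bayes error** is

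$$L_r^*=1-\mathbb E\big[d_x^{(r)}\big].$$

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. A **population** is a finitely supported distribution $\pi$ on $\mathcal H$. It generates the label distribution $\pi_x$ with $\pi_x^y=\pi\{h:h(x)=y\}$. For arbitrary label distributions $d$, define the approximation error

$$\Delta=\inf_\pi\mathbb E\|d_x-\pi_x\|_1 .$$

For example, the softmax of linear scores is the law of the maximizer after Gumbel noise is added to the scores. It therefore has $\Delta=0$ when $\mathcal H$ is the class of affine classifiers.

A training example with $k$ annotators is a pair $(x,\tilde d)$, where $x\sim P$ and $\tilde d$ is the empirical distribution of $k$ independent draws from $d_x$. Examples are independent. Thus $k=1$ gives single labels, and $k=\infty$ means $\tilde d=d_x$, with $1/k=0$.

Let $n_r(\mathcal H,k,\varepsilon)$ be the least $n$ for which some learner, given $n$ examples, satisfies $\mathbb E[R(\hat g)]\le L_r^*+\varepsilon$ for every $P$ and every $d$ generated by a population. The learner knows $\mathcal H$, but neither $P$ nor $\pi$. We call $L_r^*$ **attainable** if this number is finite for every $\varepsilon>0$.

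### 3.2. The Forest Dimension

A *pair function* on $S\subseteq\mathcal X$ assigns a two-element set $e(x)\subseteq\mathcal Y$ to each $x\in S$. The class $\mathcal H$ *shatters* $(S,e)$ if every labeling of $S$ that picks an element of $e(x)$ at each $x$ is realized by some $h\in\mathcal H$.

**Definition 1.** A finite set $S$ is **$r$-shattered** if there are pair functions $e_1,\dots,e_r$ such that

- $\mathcal H$ shatters $(S,e_s)$ for each $s\in[r]$;
- for each $x\in S$, the pairs $e_1(x),\dots,e_r(x)$ are distinct and form a forest on the vertex set $\mathcal Y$.

The **$r$-forest dimension** $N_r(\mathcal H)$ is the supremum of the sizes of $r$-shattered sets.

The number $N_1$ is the Natarajan dimension, and $N_1\ge N_2\ge\cdots$. In the following examples $\mathcal X$ is infinite.

**Example 1 (strictness).** Let $r\ge2$, and let $\mathcal H$ contain all functions into a fixed set of $r$ labels. Then $N_{r-1}=\infty$ and $N_r=0$, because a spanning tree on these labels has $r-1$ edges.

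**Example 2 (list learning is different).** Let $\mathcal H$ contain all functions that use at most two labels. It is learnable with lists of size two, by listing the labels seen in training. Yet $N_r=\infty$ for every $r<m$, since every constant pair function is shattered.

**Example 3 (no fixed merging suffices).** Let $\mathcal X=\mathbb N^2$ and $\mathcal Y=\{0,1,2\}$. A rule gives label 1 to a subset of one row, or label 2 to a subset of one column, and gives label 0 elsewhere. A 2-shattered set with two or more points would lie in one row and in one column, so $N_2\le1$.

Now merge any two labels at each instance. At every instance, $\{0,1\}$ or $\{0,2\}$ remains split. In a $t\times t$ grid, some row or column therefore contains at least $t/2$ points shattered by the merged class. Hence every fixed merging leaves an unlearnable class.

## 4. Theoretical Results

### 4.1. The Obstruction

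**Theorem 1.** *Suppose that a set of size $s\ge1$ is $r$-shattered. For every $k$ and every learner using $n$ examples, there are a marginal and a population of $r$ equally weighted annotators such that*

$$\mathbb E[R(\hat g)]\ge L_r^*+\frac{1-n/s}{r(r+1)}.$$

### 4.2. Merging Labels

An **$r$-merging** assigns to each instance $x$ under consideration a partition $\Pi_x$ of $\mathcal Y$ into at least $m-r+1$ blocks. Number the blocks $\Pi_x^1,\dots,\Pi_x^m$, padding with empty sets, and put $f_h^c(x)=\mathbb I[h(x)\in\Pi_x^c]$. Two rules are **separated at $x$** if their labels lie in different blocks of $\Pi_x$.

For a sequence $x_1,\dots,x_M$ and independent uniform signs $\sigma_i$, write

$$\hat{\mathfrak R}(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1M\sum_{i=1}^M\sigma_if(x_i).$$

**Theorem 2.** *Let $N\ge1$ be an integer with $N_r(\mathcal H)\le N$, and let $0<\beta\le1/2$. For every sequence $x_1,\dots,x_M$ there are an $r$-merging and a finite class $\mathcal H'\subseteq\mathcal H$, depending on the sequence only as a multiset, such that:*

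1. *for each $h\in\mathcal H$, some $h'\in\mathcal H'$ is separated from $h$ at no more than $\beta M$ terms of the sequence;*
2. *for each $c\in[m]$,*

$$\hat{\mathfrak R}(\{f_h^c:h\in\mathcal H'\})\le\sqrt{\frac VM},\qquad V=\Big(m\log\frac{2N}{\beta}\Big)^{Cr}\frac{N}{\beta^{r-1}}.$$

### 4.3. Sample Complexity

The learner merges labels, estimates the mass of each block, and predicts a random label from the block with the largest estimated mass per label. Its guarantee also covers label distributions that no population generates.

**Theorem 3.** *Let $N\ge1$ be an integer with $N_r(\mathcal H)\le N$, let $0<\varepsilon\le1/2$, and let $1\le k\le\infty$. If*

$$n\ge\Big(m\log\frac{2N}{\varepsilon}\Big)^{Cr}\left(\frac{N}{\varepsilon^{r+1}}+\frac{N}{k\,\varepsilon^{r+3}}\right),\tag{1}$$

*then some learner using $n$ examples satisfies, for every $P$ and every $d$,*

$$\mathbb E[R(\hat g)]\le L_r^*+3\Delta+\varepsilon .$$

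Letting $s\to\infty$ in Theorem 1, and taking $\Delta=0$ in Theorem 3, gives the characterization.

**Corollary 1.** *For every $1\le k\le\infty$, the error $L_r^*$ is attainable if and only if $N_r(\mathcal H)<\infty$.*

Both exponents in Eq. (1) are necessary.

**Theorem 4.** *There is $c_r>0$, depending only on $r$, such that the following statements hold for all $m>r$, $1\le k\le\infty$ and $0<\varepsilon\le1/(8(r+1)^3)$.*

1. *For every $N\ge2\log(1/\varepsilon)$, there is a class on a finite instance space with $N_r(\mathcal H)\le N$ and*

$$n_r(\mathcal H,k,\varepsilon)\ge\frac{c_r}{\log(1/\varepsilon)}\left(\frac{N}{\varepsilon^{r+1}}+\frac{N}{k\,\varepsilon^{r+3}}\right).$$

2. *One class, independent of $\varepsilon$ and $k$, has $N_r(\mathcal H)\le2$ and*

$$n_r(\mathcal H,k,\varepsilon)\ge c_r\left(\frac1{\varepsilon^{r}}+\frac1{k\,\varepsilon^{r+2}}\right).$$

Thus label distributions do not change which ranks are attainable in this model. In the worst case, and up to the factors above, they reduce the number of examples by $\varepsilon^{-2}$ at every rank. About $\varepsilon^{-2}$ annotators per example give the whole saving.

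## 5. Conclusion

For annotator populations over finitely many labels, the forest dimensions determine which Bayes errors can be reached. Each further rank replaces the dimension by one that is no larger, and costs one more power of $1/\varepsilon$ in the worst case. We have not determined the optimal dependence on $m$, and we do not treat infinite label sets or running time.

---

The proofs use one elementary lemma, which explains why $r-1$ merges are harmless for the benchmark $L_r^*$.

**Lemma 1.** *Let $d$ be a distribution on $\mathcal Y$, and let $\Pi$ be a partition into at least $m-r+1$ nonempty blocks. Let $\mu_A$ be the mass of block $A$, and let $\hat\mu_A$ be any real numbers. If $\hat A$ maximizes $\hat\mu_A/|A|$, then*

$$\frac{\mu_{\hat A}}{|\hat A|}\ge d^{(r)}-\sum_{A\in\Pi}|\hat\mu_A-\mu_A|.$$

**Proof.** Choose $r$ labels of largest mass. The other $m-r$ labels meet at most $m-r$ blocks, so some block $A^*$ contains only chosen labels. Hence $\mu_{A^*}/|A^*|\ge d^{(r)}$. If $\hat A\ne A^*$, the choice of $\hat A$ loses at most $|\hat\mu_{A^*}-\mu_{A^*}|+|\hat\mu_{\hat A}-\mu_{\hat A}|$. $\square$

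We also use three standard facts (Mohri et al., 2018).

- Taking the convex hull does not change $\hat{\mathfrak R}$.
- *Contraction:* applying an $\ell$-Lipschitz map in each coordinate multiplies $\hat{\mathfrak R}$ by at most $\ell$. The maps may differ between coordinates.
- *Massart's lemma:* if $\mathcal F$ is finite and $\frac1M\sum_if(x_i)^2\le v$ for all $f\in\mathcal F$, then $\hat{\mathfrak R}(\mathcal F)\le\sqrt{2v\ln|\mathcal F|/M}$.

## A. Proof of Theorem 1

**Proof.** Let $e_1,\dots,e_r$ witness that $S$ is $r$-shattered, and let $P$ be uniform on $S$. Independently for each $x\in S$, choose a uniform root in every tree of the forest at $x$. An isolated label is its own root. Let $h_j\in\mathcal H$ select, at every $x\in S$, the endpoint of $e_j(x)$ farther from the root. Let $\pi$ be uniform on $h_1,\dots,h_r$.

Every non-root vertex is selected by exactly one edge. Hence $d_x$ is uniform on $r$ labels, and $d_x^{(1)}=d_x^{(r)}=1/r$.

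Each tree has at most $r+1$ vertices, so a fixed label is a root with probability at least $1/(r+1)$. Its expected mass is therefore at most $1/(r+1)$.

The vectors $d_x$ are independent across $x$. With probability at least $1-n/s$, the test instance is absent from the sample, and then the learner's expected accuracy is at most $1/(r+1)$. Otherwise it is at most $1/r$. The claimed inequality holds on average over the roots, and so for some choice of them. $\square$

## B. Proof of Theorem 2

In this section $P$ is a distribution with finite support $X$. A *complex* is a nonempty family $\Sigma$ of subsets of $X$ that is closed under taking subsets. For $U\subseteq X$ and independent $z_1,\dots,z_t\sim P$, let

$$\rho_\Sigma(U,t)=\mathbb E\max\big\{|S|:S\in\Sigma,\ S\subseteq U\cap\{z_1,\dots,z_t\}\big\}.$$

This quantity is monotone and subadditive in $U$.

**Definition 2.** A *selector of length $t$* for $\Sigma$ is a randomized rule that maps $(z_1,\dots,z_t)$ to a set $I\subseteq[t]$ such that the points $z_i$, $i\in I$, are distinct and form a member of $\Sigma$. We require that permuting the input permutes the law of $I$ accordingly. Its *score* is $q(x)=\Pr(1\in I\mid z_1=x)$.

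The proof rests on four lemmas. The first splits $X$ into a part where samples contain only small members of $\Sigma$ on average, and a part where every point is selected often.

**Lemma 2.** *For every complex $\Sigma$, length $t$ and $\alpha>0$, there is a selector such that $U=\{x:q(x)\le\alpha\}$ satisfies $\rho_\Sigma(U,t)\le2\alpha t$.*

**Proof of Lemma 2.** The scores form a nonempty compact convex set. Let $q$ maximize $\mathbb E_{x\sim P}\ln(q(x)+\alpha)$. First-order optimality gives, for every score $q'$,

$$\mathbb E\frac{q'(x)}{q(x)+\alpha}\le\mathbb E\frac{q(x)}{q(x)+\alpha}\le1 .$$

Take the selector that chooses uniformly among the largest admissible index sets whose points lie in $U$. Its score $q'$ vanishes outside $U$, and $t\,\mathbb E q'(x)=\rho_\Sigma(U,t)$. Since $q+\alpha\le2\alpha$ on $U$, we obtain $\mathbb Eq'(x)\le2\alpha$. $\square$

The next lemma shows that if several complexes have no large common member, then few points are selected often for all of them.

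**Lemma 3.** *Let every common member of the complexes $\Sigma_1,\dots,\Sigma_r$ have size at most $N$. Let $J,t\ge1$ be integers and $K=2r^2J$. For each $s\in[r]$, let $q_s$ be the score of a selector for $\Sigma_s$ of length at least $Kt$, and let $\alpha_s\ge2^{-J}$. Then*

$$P\{x:q_s(x)>\alpha_s\text{ for all }s\}\le\frac{2N}{t\,\alpha_1\cdots\alpha_r}.$$

**Proof of Lemma 3.** Give all selectors the same first $t$ points $z_1,\dots,z_t$. Draw their remaining points and their internal randomness independently. Let $I_s$ be the outputs, and let $I=[t]\cap I_1\cap\dots\cap I_r$. Then $|I|\le N$, so by symmetry

$$t\Pr(1\in I)\le N.\tag{2}$$

Fix $z_1=x$ with $q_s(x)>\alpha_s$ for all $s$. Condition the other inputs of selector $s$ on the event $1\in I_s$. Their law is exchangeable, and its density with respect to the product measure is at most $1/q_s(x)$. Its relative entropy, in nats, is therefore at most $\ln 2^J\le J$.

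These inputs contain $K$ disjoint groups of size $t-1$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of disjoint marginals. Hence the conditional law of $(z_2,\dots,z_t)$ has relative entropy at most $J/K=1/(2r^2)$. Its density is

$$p_s(z_2,\dots,z_t)=\frac{\Pr(1\in I_s\mid x,z_2,\dots,z_t)}{q_s(x)}.$$

Pinsker's inequality gives $\mathbb E(1-p_s)_+\le1/(2r)$. Since $\prod_sp_s\ge1-\sum_s(1-p_s)_+$, we have $\mathbb E\prod_sp_s\ge1/2$.

The selectors are independent given $z_1,\dots,z_t$. Consequently,

$$\Pr(1\in I\mid z_1=x)=\prod_sq_s(x)\cdot\mathbb E\prod_sp_s\ge\frac12\prod_s\alpha_s .$$

Integrating over such $x$ and applying Eq. (2) proves the lemma. $\square$

For a pair of labels $e$, let $\Sigma_e$ be the complex of subsets of $X$ that $\mathcal H$ shatters with the constant pair function $e$. If $e_1,\dots,e_r$ are distinct pairs forming a forest, every common member of their complexes has size at most $N$. For an integer $J\ge1$, set

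$$K=2r^2J,\qquad B=4m^{2r}N\,2^{J(r-1)},\qquad t_j=KB\,4^j\quad(0\le j\le J).$$

**Lemma 4.** *There are an $r$-merging on $X$ and a set $X_0$ with $P(X_0)\le2^{-J}$ for which the sets*

$$U_e=\{x\in X\setminus X_0:\ \Pi_x\text{ splits }e\}$$

*satisfy $\rho_{\Sigma_e}(U_e,t_j)\le2J\,2^{-j}t_j$ for all pairs $e$ and all $0\le j\le J$.*

**Proof of Lemma 4.** For each $e$ and $j$, apply Lemma 2 to $\Sigma_e$ with length $t_j$ and $\alpha=2^{-j}$, and call the resulting set $U_{e,j}$. Call $e$ *hard at $x$* if $x\notin U_{e,j}$ for some $j$. Call $x$ *bad* if its hard pairs contain a forest with $r$ edges.

Fix a forest $e_1,\dots,e_r$ and indices $j_1,\dots,j_r$, and let $j_a$ be a smallest index. Lemma 3 with $t=B4^{j_a}$ gives

$$P\{x:x\notin U_{e_s,j_s}\text{ for all }s\}\le\frac{2N}{B}\,2^{-j_a}\prod_{s\ne a}2^{j_s}.$$

The sum over all indices is at most $(2N/B)\,r\,2^r\,2^{J(r-1)}$. There are at most $(m^2/2)^r/r!$ forests with $r$ edges. By the choice of $B$, the bad points have mass at most $1/2$.

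At a point that is not bad, let $\Pi_x$ consist of the connected components of the graph of hard pairs. A spanning forest of this graph has at most $r-1$ edges, so there are at least $m-r+1$ components. A pair $e$ split by $\Pi_x$ is not hard, and thus $x\in U_{e,j}$ for every $j$.

Repeat the construction with $P$ conditioned on the remaining bad points. Stop after $J$ rounds, or earlier if no point remains. Let $X_0$ be the remainder, which has mass at most $2^{-J}$, and use the partition into singletons there.

For $U\subseteq X'\subseteq X$, the value of $\rho_\Sigma(U,t)$ under $P$ is at most its value under $P(\cdot\mid X')$. To see this, replace every sample point outside $X'$ by a fresh draw from $P(\cdot\mid X')$. The part of $U_e$ settled in any one round therefore contributes at most $2\cdot2^{-j}t_j$. Subadditivity finishes the proof. $\square$

**Lemma 5.** *Fix a merging on a set $T$ of at most $t$ points, where $t\ge1$, and put $A=2m^2t$. Call $(S,e)$ split if $S\subseteq T$ and $\Pi_x$ splits $e(x)$ for every $x\in S$. Suppose that every split $(S,e)$ shattered by $\mathcal H$ has $|S|\le w$. If $\mathcal G\subseteq\mathcal H$ is nonempty and any two of its rules are separated somewhere on $T$, then*

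$$\log|\mathcal G|<(w+1)\log^2A .$$

**Proof of Lemma 5.** Let $\nu(\mathcal G)$ count the split $(S,e)$ shattered by $\mathcal G$, including the empty one. We show by induction on $\ell$ that $|\mathcal G|\ge A^\ell$ implies $\nu(\mathcal G)\ge2^\ell$. The case $\ell=0$ is clear.

For $\ell\ge1$, form at least $|\mathcal G|/3$ disjoint couples of rules. Each couple takes two labels $a,b$ from different blocks at some $x\in T$. There are at most $tm^2/2$ choices of $(x,\{a,b\})$, so one choice serves at least $|\mathcal G|/A$ couples. The classes $\mathcal G_a=\{h\in\mathcal G:h(x)=a\}$ and $\mathcal G_b=\{h\in\mathcal G:h(x)=b\}$ then have size at least $A^{\ell-1}$.

Neither class shatters a set containing $x$. Whatever either one shatters is shattered by $\mathcal G$. Whatever both shatter is also shattered by $\mathcal G$ after adding $x$ with the pair $\{a,b\}$. Thus $\nu(\mathcal G)\ge\nu(\mathcal G_a)+\nu(\mathcal G_b)\ge2^\ell$.

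On the other hand, $\nu(\mathcal G)\le(1+tm^2/2)^w\le A^w$. Taking $\ell=\lfloor\log_A|\mathcal G|\rfloor$ gives $\log_A|\mathcal G|<w\log A+1$, which implies the claim. $\square$

**Proof of Theorem 2.** Let $P$ be the empirical distribution of $x_1,\dots,x_M$. All choices below depend on the sequence only through $P$. Take the merging of Lemma 4, with $J$ to be fixed later, and define

$$\lambda=3m^2J\,\lceil\log(2m^2t_J)\rceil^2,\qquad b_j=\lambda2^{-j}t_j=\lambda KB\,2^j .$$

*Step 1: nets.* Let $\operatorname{dist}(h,h')$ be the mass of the points outside $X_0$ at which $h$ and $h'$ are separated. We claim that no $2^{b_j}$ rules have all pairwise distances greater than $2\lambda2^{-j}=2b_j/t_j$.

Suppose such rules exist. Draw $t_j$ points from $P$, and let $T$ be the set of those outside $X_0$. The probability that some two of the rules are not separated on $T$ is at most $\frac12 4^{b_j}\exp(-2b_j)<\frac12$.

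Let $w(T)$ be the largest $|S|$ among the split $(S,e)$ shattered by $\mathcal H$. Grouping the points of $S$ by their pairs and using Lemma 4, we get

$$\mathbb E\,w(T)\le\sum_e\rho_{\Sigma_e}(U_e,t_j)\le m^2J\,2^{-j}t_j .$$

By Markov's inequality, some $T$ both separates all the rules and satisfies $w(T)+1\le3m^2J2^{-j}t_j$. Lemma 5 with $t=t_J$ then says that there are fewer than $2^{b_j}$ rules, a contradiction.

Let $\mathcal H_j$ be a maximal subset of $\mathcal H$ with pairwise distances greater than $2\lambda2^{-j}$. Then $|\mathcal H_j|<2^{b_j}$. For each $h\in\mathcal H$, some member of $\mathcal H_j$ is separated from $h$ on total mass at most

$$2\lambda2^{-j}+P(X_0)\le3\lambda2^{-j}.\tag{3}$$

*Step 2: chaining.* Put $\mathcal H'=\mathcal H_J$. For $j\ge1$, assign to each member of $\mathcal H_j$ a parent in $\mathcal H_{j-1}$ as in Eq. (3). For $h=h_J$ with ancestors $h_{J-1},\dots,h_0$, write

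$$f_h^c=f_{h_0}^c+\sum_{j=1}^J\big(f_{h_j}^c-f_{h_{j-1}}^c\big).$$

The term at level $j$, including $j=0$, ranges over at most $2^{b_j}$ functions, each with second moment at most $6\lambda2^{-j}$. Massart's lemma gives

$$\hat{\mathfrak R}(\{f_h^c:h\in\mathcal H'\})\le\sum_{j=0}^J\sqrt{\frac{12\lambda2^{-j}b_j}{M}}=\sqrt{\frac{12(J+1)^2\lambda^2KB}{M}}.\tag{4}$$

*Step 3: the choice of $J$.* The number $\lambda$ increases with $J$. Since $r<m$, it satisfies $\lambda\le Cm^6(J+\log2N)^3$. Choose the least $J\ge1$ with $3\lambda2^{-J}\le\beta$. Eq. (3) then proves the first assertion.

Minimality gives $2^J\le6\lambda/\beta$, and hence $J\le C\log(2mN/\beta)$. Thus $J$, $K$ and $\lambda$ are at most $(m\log(2N/\beta))^C$, and

$$B\le4m^{2r}N(6\lambda/\beta)^{r-1}.$$

Substituting in Eq. (4) proves the second assertion. $\square$

## C. Proof of Theorem 3

We first describe the learner. Put $\beta=\varepsilon/(12m)$, $M=n+1$ and $\phi(u)=\max\{-1,\min\{1,u/\beta\}\}$. Given $(x_i,\tilde d_i)_{i\le n}$ and a test instance $x_M$, it proceeds as follows.

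1. Apply Theorem 2 to $x_1,\dots,x_M$. Let $\mathcal F^c$ be the convex hull of $\{f_h^c:h\in\mathcal H'\}$.
2. Draw independent fair bits $\tau_1,\dots,\tau_n$, and set $\tau_M=0$.
3. Let $z_i^c$ be the mass that $\tilde d_i$ gives to $\Pi_{x_i}^c$. For each $c$, choose $\hat f^c\in\mathcal F^c$ minimizing
$$\Psi^c(f)=\max_{g,g'\in\mathcal F^c}\frac2M\sum_{i:\tau_i=1}\big(f(x_i)-z_i^c\big)\,\phi\big(g(x_i)-g'(x_i)\big).$$
Ties are broken without reference to the order of the examples.
4. Predict a uniform label from a nonempty block maximizing $\hat f^c(x_M)/|\Pi_{x_M}^c|$.

For the analysis, annotate all $M$ instances and let all $M$ bits be fair. The learner's experiment is this one conditioned on $\tau_M=0$. Define the weighted sums

$$P_1u=\frac2M\sum_i\tau_iu_i,\qquad P_0u=\frac2M\sum_i(1-\tau_i)u_i,$$

where a function is identified with its values on $x_1,\dots,x_M$. Let $f_*^c(x)$ be the mass that $d_x$ gives to $\Pi_x^c$.

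**Lemma 6.** *Fix $x_1,\dots,x_M$, an index $c$ and a function $f_\circ\in\mathcal F^c$. Let $a=\frac1M\sum_i|f_\circ(x_i)-f_*^c(x_i)|$. Then*

$$\mathbb E\,P_0|\hat f^c-f_*^c|\le3a+\beta+\left(2+\frac{12}{\beta}\sqrt{\frac{\ln2M}{k}}\right)\hat{\mathfrak R}(\mathcal F^c).$$

**Proof of Lemma 6.** We omit $c$ and write $\hat{\mathfrak R}=\hat{\mathfrak R}(\mathcal F)$. The variables $1-2\tau_i$ are uniform signs, so contraction gives

$$\mathbb E\sup_{f\in\mathcal F}(P_0-P_1)|f-f_\circ|\le2\hat{\mathfrak R}.$$

By the triangle inequality,

$$\mathbb E\,P_0|\hat f-f_*|\le a+2\hat{\mathfrak R}+\mathbb E\,P_1|\hat f-f_\circ|.\tag{5}$$

The function $\phi$ is odd, so

$$P_1\big[(\hat f-f_\circ)\phi(\hat f-f_\circ)\big]\le\Psi(\hat f)+\Psi(f_\circ)\le2\Psi(f_\circ).$$

Since $|u|\le u\phi(u)+\beta$, it follows that

$$\mathbb E\,P_1|\hat f-f_\circ|\le\beta+2\,\mathbb E\Psi(f_\circ).\tag{6}$$

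Put $\xi_i=f_*(x_i)-z_i$. These variables are independent and centered. Using $|\phi|\le1$, and then symmetrization and contraction, we get

$$\mathbb E\Psi(f_\circ)\le a+\mathbb E\sup_{g,g'}P_1[\xi\,\phi(g-g')]\le a+\frac8\beta\,\mathbb E\max_i|\xi_i|\cdot\hat{\mathfrak R}.\tag{7}$$

The constant 8 has one factor 2 from $P_1$, one from symmetrization, and one from the difference $g-g'$.

For $k<\infty$, each $z_i$ is an average of $k$ independent bits. Hoeffding's lemma then gives $\mathbb E\max_i|\xi_i|\le\sqrt{\ln(2M)/(2k)}$. For $k=\infty$, all $\xi_i$ vanish. Combining Eqs. (5)–(7) proves the lemma. $\square$

**Proof of Theorem 3.** By Lemma 1 and exchangeability,

$$\mathbb E[R(\hat g)]-L_r^*\le\mathbb E\Big[\sum_c|\hat f^c-f_*^c|(x_M)\ \Big|\ \tau_M=0\Big]=\sum_c\mathbb E\,P_0|\hat f^c-f_*^c|.$$

Fix a population $\pi$. Replace each $h$ in its support by the rule $h'$ of Theorem 2, and put $f_\circ^c=\sum_h\pi(h)f_{h'}^c$. Then

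$$\frac1M\sum_i\sum_c|f_\circ^c(x_i)-f_*^c(x_i)|\le\frac1M\sum_i\|d_{x_i}-\pi_{x_i}\|_1+2\beta .$$

Apply Lemma 6 for each $c$, average over the instances, and take the infimum over $\pi$. This yields

$$\mathbb E[R(\hat g)]-L_r^*\le3\Delta+(m+6)\beta+2m\sqrt{\frac VM}+\frac{12m}{\beta}\sqrt{\frac{V\ln2M}{kM}}.$$

The second term is at most $\varepsilon/3$. The last two terms are each at most $\varepsilon/3$ once

$$M\ge\frac{Cm^2V}{\varepsilon^2}\qquad\text{and}\qquad\frac{M}{\ln2M}\ge\frac{Cm^4V}{k\varepsilon^4}.$$

Our choice of $\beta$ gives $V\le(m\log(2N/\varepsilon))^{Cr}N/\varepsilon^{r-1}$. Both conditions therefore follow from Eq. (1), with a sufficiently large absolute constant. $\square$

## D. Proof of Theorem 4

Name $r+1$ of the labels $0,1,\dots,r$. The others will not be used. Let $G$ be the largest power of two with $G\le1/(4(r+1)^3\varepsilon)$, so that $G\ge2$. Put

$$w=\frac1{(r+1)^2},\qquad\gamma=\frac wG .$$

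We first reduce the theorem to a construction.

**Lemma 7.** *Let $X$ be a nonempty finite set of instances, and let $\mathcal H$ contain the constant rules $0,\dots,r$. Suppose that for each $s\in[r]$ there is $a_s\in[0,1/2]$ with the following property. For every $E\subseteq X$, some population of $\{0,s\}$-valued rules gives label $s$ the mass $a_s+\mathbb I[x\in E]/G$ at every $x\in X$. Then*

$$n_r(\mathcal H,k,\varepsilon)>|X|\max\left\{\frac1{2(r+1)},\ \frac1{2r(r+1)^2k\gamma^2}\right\}.$$

**Proof of Lemma 7.** For $\omega:X\to\{0,\dots,r\}$, define

$$d_x^y=\frac{1-r\gamma}{r+1}+\gamma\,\mathbb I[y\ne\omega(x)]\qquad(0\le y\le r).$$

A population generates these distributions. For each $s\in[r]$, give weight $w$ to the population for $E=\{x:\omega(x)\ne s\}$. Give weight $(1-r\gamma)/(r+1)-wa_s\ge0$ to the constant $s$. These weights sum to at most $rw+r/(r+1)\le1$, and the remainder goes to the constant 0.

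Let $P$ be uniform on $X$, and choose $\omega$ uniformly. We may assume that predictions lie in $\{0,\dots,r\}$. The excess error at $x$ is then $\gamma\,\mathbb I[\hat g(x)=\omega(x)]$.

Fix $x$ and the other values of $\omega$. Let $Q_j$ be the law of the sample when $\omega(x)=j$. Let $Q$ be its law when $d_x$ is replaced by the uniform distribution on $\{0,\dots,r\}$. The samples can be coupled to agree unless $x$ is drawn, so $\mathrm{TV}(Q_j,Q)\le n/|X|$.

The $\chi^2$-divergence of $d_x$ from the uniform distribution is $r\gamma^2$, and this bounds its relative entropy. For $k<\infty$, the chain rule and Pinsker's inequality give

$$\mathrm{TV}(Q_j,Q)\le\sqrt{\frac{nkr\gamma^2}{2|X|}}.$$

If $n$ is at most the bound in the lemma, then $\mathrm{TV}(Q_j,Q)\le1/(2(r+1))$ for all $j$. Since $\sum_jQ(\hat g(x)=j)=1$, we get

$$\frac1{r+1}\sum_jQ_j(\hat g(x)=j)\ge\frac1{2(r+1)}.$$

The average excess error is thus at least $\gamma/(2(r+1))\ge2\varepsilon$. $\square$

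**Proof of Theorem 4.** *First part.* Let $p=\lfloor N/\log(2G^2)\rfloor$. Since $\log(2G^2)\le2\log(1/\varepsilon)\le N$, we have $p\ge N/(4\log(1/\varepsilon))$. Take

$$X=[p]\times[G]^{r-1}\times[G^2],\qquad x=(i,z_1,\dots,z_{r-1},\ell).$$

Fixing $i$ defines a *copy*, and fixing $(i,z_1,\dots,z_{r-1})$ defines a *cell* of $G^2$ points. Fix a Hadamard matrix of order $G^2$ whose first row is constant. Let $\mathcal H$ consist of the constants $0,\dots,r$ and the following classes.

- For $1\le s<r$, the class $\mathcal H^{s}$ contains the $\{0,s\}$-valued rules for which, within each copy, all points labeled $s$ share the same $z_s$.
- The class $\mathcal H^{r}$ contains the $\{0,r\}$-valued rules that equal a signed row of the matrix on each cell, reading $+1$ as $r$ and $-1$ as $0$. Different cells may use different rows and signs.

We first bound the dimension. Let $S$ be $r$-shattered with $|S|\ge3$. Each rule uses at most one nonzero label. So, for a shattered pair function, any nonzero labels offered at two different points must be equal. Every shattered pair function on $S$ is therefore a constant $\{0,s\}$, and all $s\in[r]$ must occur.

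For $s<r$, label two points of $S$ in the same copy by $s$, and a third point by 0. Only $\mathcal H^s$ can realize this pattern, so the two points share $z_s$. Hence $S$ meets each copy within a single cell. Every $\{0,r\}$-pattern realized on this intersection is a restriction of one of the $2G^2$ signed rows. Thus $|S|\le p\log(2G^2)\le N$. As $N\ge2$, we conclude that $N_r(\mathcal H)\le N$.

Next we verify the hypothesis of Lemma 7. For $s<r$, draw $z\in[G]$ uniformly and give label $s$ exactly to the points of $E$ with $z_s=z$. This works with $a_s=0$.

For $s=r$, consider on each cell the vector equal to $1/G$ on $E$ and to $-1/G$ elsewhere. Its $G^2$ coefficients in the basis of Hadamard rows have Euclidean norm $1/G$. By the Cauchy–Schwarz inequality, their absolute sum is at most 1. The vector is therefore a convex combination of signed rows. Drawing from these combinations independently in the cells works with $a_r=1/2-1/(2G)$.

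Finally, $|X|=pG^{r+1}$, $G>1/(8(r+1)^3\varepsilon)$ and $\gamma^{-2}\ge G^2$. Lemma 7 gives the first part.

*Second part.* Let $\mathcal X=\mathbb N^r$. Let $\mathcal H$ contain the constants $0,\dots,r$ and, for each $s\in[r]$, all $\{0,s\}$-valued rules whose points labeled $s$ share their $s$-th coordinate. By the argument above, any two points of an $r$-shattered set of size at least three would agree in every coordinate. Hence $N_r(\mathcal H)\le2$.

On $X=[G]^r$, drawing a uniform value of the $s$-th coordinate verifies the hypothesis of Lemma 7 with $a_s=0$ for every $s$. The lemma, with $|X|=G^r$, gives the second part. $\square$
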